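# A SHORT PROOF OF RIGBY'S MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Rigby's necessary optimality conditions, under the original hypotheses. The problem is posed on a Banach space. It has a vector-valued objective, a cone inequality, a set constraint approximated by an open convex cone, and a Banach-valued equation whose strong Fréchet derivative has closed range. The ordering cones have interior points, and the differentials of the objective and the inequality are continuous and cone-convex.

Only the theorems of Baire and Hahn–Banach are quoted. One ball-halving argument replaces both the open mapping theorem and Lyusternik's theorem, and one separation gives all four multipliers.

## INTRODUCTION

The main theorem of Rigby [1, Theorem 1] is a multiplier rule of Fritz John type with infinite-dimensional constraints. Its proof follows Dubovitskiy and Milyutin [2]. Each constraint is approximated by a cone, the family of cones is separated, and the polar of each cone is then computed.

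The proof below needs no calculus of approximating cones and no computation of polars. It rests on one lemma: a small Lipschitz perturbation of a continuous linear surjection between Banach spaces has a zero in any ball at whose centre it is small enough, relative to the radius. Applied to the derivative of the equality constraint, the lemma shows that a certain convex set is open. Applied to the constraint itself, it shows that this set misses the origin. The components of a separating functional are the multipliers.

We also obtain Rigby's second theorem, which has no equality constraint and holds in linear topological spaces. The sufficient conditions for convex problems in [1] are not considered. The theorems and the individual techniques are known, and our contribution is the shorter derivation. Section 5 compares it with earlier proofs and gives the attributions.

## 1. FORMULATION OF THE BASIC PROBLEM

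We keep the notation of [1]. The spaces $X,Y_1,Y_2,Y_3$ are real Hausdorff linear topological spaces, and $\theta$ is the origin of any of them. A *cone* is a set stable under multiplication by positive numbers. The data are:

- mappings $F:X\to Y_1$, $G:X\to Y_2$, $H:X\to Y_3$;
- a set $Q\subseteq X$ and a point $e\in Y_3$;
- proper convex cones $C\subseteq Y_1$ and $S\subseteq Y_2$, both with interior points.

Properness is used only in the form $C\ne Y_1$, that is, $\theta\notin\operatorname{int}C$.

**Basic Problem**

A point $z$ is *feasible* if $z\in Q$, $G(z)\in S$ and $H(z)=e$. We seek an *optimal* point: a feasible $x$ such that no feasible $z$ satisfies $F(z)-F(x)\in C\setminus\{\theta\}$.

## 2. BASIC THEORY

**2.1** The following notions are needed to state the theorems. A direction $h\in X$ belongs to

- $N(x,Q)$ if $x+tk\in Q$ for all $(t,k)$ sufficiently near $(0,h)$ with $t>0$;
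- $C(x,Q)$ if $x+th\in Q$ for some arbitrarily small $t>0$;
- $M(x,Q)$ if $x+tk\in Q$ for some $(t,k)$ arbitrarily near $(0,h)$ with $t>0$.

For a set $P$, we write $P^+$ for the set of continuous linear functionals that are non-negative on $P$.

A mapping $T$ is *$C$-convex* if
$$T(sh+(1-s)k)-sT(h)-(1-s)T(k)\in C\qquad\text{for all } h,k \text{ and } 0<s<1.$$

It is *G-differentiable* at $x$ if
$$DT(x,h)=\lim_{t\to0^+}\frac{T(x+th)-T(x)}{t}$$
exists for every $h$. We put $DT(x)=DT(x,\cdot)$, which need not be linear. It is *strongly G-differentiable* at $x$ if, for every $h$, the quotient $(T(x+tk)-T(x))/t$ tends to $DT(x,h)$ as $t\to0^+$ and $k\to h$.

A mapping $T$ between normed spaces is *strongly F-differentiable* at $x$ if there is a continuous linear map $DT(x)$ such that, for each $c>0$, the difference $T-DT(x)$ is $c$-Lipschitz on some neighbourhood of $x$. In particular, $T(x+h)=T(x)+DT(x)h+o(\|h\|)$.

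**2.2** We quote two results [3, Theorems 2.2, 3.4(a) and 3.5].

**Baire's Theorem.** If a Banach space is a countable union of closed sets, one of them has an interior point.

**Hahn–Banach Theorem.** If a non-empty open convex subset of a real linear topological space misses $\theta$, some continuous linear functional is strictly negative on it. A proper closed subspace of a Banach space is annihilated by some non-zero continuous linear functional.

**2.3** Let $B(z,r)$ denote the closed ball with centre $z$ and radius $r>0$.

**Lemma**

*Let $A:X\to Y$ be a continuous linear surjection between Banach spaces. There is $c>0$, depending only on $A$, such that a mapping $T:B(z,r)\to Y$ has a zero whenever*
$$T-A\ \text{ is } c\text{-Lipschitz}\qquad\text{and}\qquad\|T(z)\|\le 2cr.$$
*In particular, $A$ is open.*

**Proof**

The integer multiples of $A(B(\theta,1))$ cover $Y$, so by Baire's theorem the closure of this set has an interior point. Being convex and symmetric, the closure contains $B(\theta,4c)$ for some $c>0$.

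Let $T$ be as stated. By scaling, there is $u$ with $\|u\|\le r/2$ and $\|T(z)+Au\|\le cr/2$. Then
$$\|T(z+u)\|\le\|T(z)+Au\|+c\|u\|\le 2c\cdot\frac r2 .$$
So $T$ satisfies the same hypotheses on $B(z+u,r/2)\subseteq B(z,r)$. Repeating this step gives nested closed balls that shrink to a point. Since $T$ is continuous and its values at the centres tend to $\theta$, it vanishes at that point.

Taking $T=A-y$ with $y\in B(Az,2cr)$ shows that $A(B(z,r))\supseteq B(Az,2cr)$. Hence $A$ is open. ∎

## 3. THE MAIN RESULTS

The first statement is [1, Theorem 1], with both of its alternative sets of hypotheses.

**Theorem 1**

*Let $X$ and $Y_3$ be Banach spaces and let $x$ be optimal. Assume either*

(a) *$K\subseteq N(x,Q)$ is a non-empty open convex cone,*

(b) *at $x$, the maps $F,G$ are strongly G-differentiable and $H$ is strongly F-differentiable;*

*or*

(a′) *$K\subseteq C(x,Q)$ is a non-empty open convex cone,*

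(b′) *$F,G$ are G-differentiable at $x$, and $H$ is a continuous linear map.*

*In both cases assume also*

(c) *$DF(x)$ is continuous and $C$-convex, $DG(x)$ is continuous and $S$-convex, and the range of $DH(x)$ is closed.*

*Then some $\alpha\in X^*$, $\lambda\in Y_1^*$, $\mu\in Y_2^*$, $\nu\in Y_3^*$ satisfy*

(I) *$\alpha(h)+\lambda(DF(x,h))+\mu(DG(x,h))+\nu(DH(x,h))\le0$ for every $h\in X$;*

(II) *$\lambda,\mu,\nu$ are not all zero;*

(III) *$\alpha\in K^+$, $\lambda\in C^+$, $\mu\in S^+$ and $\mu(G(x))=0$.*

The second is [1, Theorem 2]. Here $X$ need not be normed and $K$ need not be open.

**Theorem 2**

*Let $x$ be optimal for the problem without the equality constraint, and let $K$ be a non-empty convex cone. Assume either that $K\subseteq M(x,Q)$ and $F,G$ are strongly G-differentiable at $x$, or that $K\subseteq C(x,Q)$ and $F,G$ are G-differentiable at $x$. Assume that $DF(x)$ and $DG(x)$ are as in* (c). *Then some $\alpha\in X^*$, $\lambda\in Y_1^*$, $\mu\in Y_2^*$ satisfy* (I)–(III) *with $\nu$ omitted.*

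## 4. PROOF OF THE MAIN RESULTS

**Proof of Theorem 1**

Put $A=DH(x)$. If $A$ is not onto, take a non-zero $\nu$ annihilating its closed range, and let the other multipliers be zero.

Assume now that $A$ is onto, and let $c$ be given by the Lemma. Define
$$V=K\times\operatorname{int}C\times\operatorname{int}S,\qquad \Phi(h)=\bigl(h,\ DF(x,h),\ G(x)+DG(x,h)\bigr),$$
$$W=\{(\Phi(h)-v,\ Ah);\ h\in X,\ v\in V\}\subseteq (X\times Y_1\times Y_2)\times Y_3 .$$
Note that $V$ is a non-empty open convex cone.

*Step 1: $W$ is open and convex.* Consider the set
$$E=\{(y,h);\ \Phi(h)-y\in V\}.$$
It is open because $\Phi$ is continuous. It is convex by (c), since $C+\operatorname{int}C\subseteq\operatorname{int}C$ and likewise for $S$. The set $W$ is the image of $E$ under the linear map $(y,h)\mapsto(y,Ah)$, which is open by the Lemma.

*Step 2: $W$ misses the origin.* Suppose that $\Phi(h)\in V$ and $Ah=\theta$ for some $h$. We shall find $t\in(0,1)$ and $z$ with $H(z)=e$ and
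$$z\in Q,\qquad \frac{F(z)-F(x)}t\in\operatorname{int}C,\qquad G(x)+\frac{G(z)-G(x)}t\in\operatorname{int}S. \tag{1}$$
This contradicts optimality. Indeed, $F(z)-F(x)\in\operatorname{int}C\subseteq C\setminus\{\theta\}$. Also $G(z)\in S$, because $G(z)$ lies on the segment joining $G(x)$ to the last point in (1).

Under (a′) and (b′), take $z=x+th$, so that $H(z)=e$. The last two conditions in (1) hold for all small $t$, and the first holds for some arbitrarily small $t$.

Under (a) and (b), there is $\varepsilon\in(0,1)$ such that (1) holds for $z=x+tk$ whenever $0<t<\varepsilon$ and $\|k-h\|\le\varepsilon$. In other words, it holds throughout $B(x+th,t\varepsilon)$. For small $t$, the map $H-A$ is $c$-Lipschitz on this ball. Since $Ah=\theta$, we also have $\|H(x+th)-e\|=o(t)$, which is at most $2ct\varepsilon$ for small $t$. The Lemma with $T=H-e$ gives a point $z$ of the ball with $H(z)=e$.

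*Step 3: separation.* By the Hahn–Banach theorem there are continuous linear functionals $\ell=(\alpha,\lambda,\mu)$ and $\nu$ with
$$\ell(\Phi(h))+\nu(Ah)<\ell(v)\qquad\text{for all }h\in X,\ v\in V. \tag{2}$$
Replace $v$ by $sv$ with $s>0$. Letting $s\to\infty$ shows that $\ell\ge0$ on $V$, and hence on its closure $\bar K\times\bar C\times\bar S$. Each factor contains $\theta$, so $\alpha\in K^+$, $\lambda\in C^+$ and $\mu\in S^+$. Letting $s\to0$ gives
$$\alpha(h)+\lambda(DF(x,h))+\mu(DG(x,h))+\nu(Ah)\le-\mu(G(x))\le0 .$$
This proves (I). At $h=\theta$ it gives $\mu(G(x))=0$, which completes (III). If $\lambda,\mu,\nu$ were all zero, (I) would force $\alpha=\theta$, and (2) would read $0<0$. This proves (II). ∎

**Proof of Theorem 2**

Keep $V$ and $\Phi$, and put $W=\Phi(X)-V$. This set is convex as before. It is open because it is the union, over $k\in K$, of the open sets
$$\{(a,y_1,y_2);\ DF(x,k+a)-y_1\in\operatorname{int}C,\ \ G(x)+DG(x,k+a)-y_2\in\operatorname{int}S\}.$$
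Suppose that $\Phi(h)\in V$. The definition of $M(x,Q)$, or of $C(x,Q)$, and the corresponding differentiability assumption give $t\in(0,1)$ and $z$ satisfying (1). This contradicts optimality. So $\theta\notin W$, and Step 3 applies with $\nu$ omitted. ∎

## 5. CONCLUDING REMARKS

The proof in [1] draws on ten propositions and on the Dubovitskiy–Milyutin separation theorem for a family of sets. After that separation, it recovers $\lambda$ and $\mu$ by two more separations and $\nu$ by an annihilator formula. It treats three degenerate cases apart. It finds the tangent cone of the equation from the open mapping theorem and two coupled sequences, one of them in a quotient space. The proof above has one lemma, one degenerate case and, outside that case, one separation.

The closest argument known to us is the image-space proof presented by Jahn [4, Chapter 5; 5, Chapter 7], for Fréchet differentiable data and a convex set $Q$ with interior points. The idea of separating the origin from an open convex image set is taken from there. That proof uses the open mapping theorem and, separately, Lyusternik's theorem [6]. The shortest route to the latter that we know is Graves's iteration [7], reproduced in [8, Theorem 1.5], which itself starts from the open mapping theorem. Compared with this combination, our proof saves three things.

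1. *One approximation process instead of two.* The iteration that proves the open mapping theorem and the iteration of Lyusternik and Graves are performed once, together. Since the hypothesis of the Lemma reproduces itself on a smaller ball inside the given one, no series is summed and no separate estimate keeps the iterates in the domain.

2. *No tangent cone.* The equation is solved directly in a ball on which all the other requirements already hold.

3. *No second separation for $\alpha$.* The usual image set gives an inequality only along admissible directions. For the nonlinear differentials of Theorem 1, passing from that inequality to (I) takes a further Hahn–Banach argument. The first coordinate of $\Phi$ makes this unnecessary.

The Lemma is a form of Graves's theorem, and its Baire step is the one in the Banach–Schauder proof of the open mapping theorem. That approximate solvability suffices in such iterations is also known; see Pták [9] and the density theorem in [8, Section 3.2]. Nested balls, and the treatment of a set constraint as one more cone inequality, are standard devices.

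Among other direct proofs, Magaril-Il'yaev [10] combines Newton's method with separation for smooth problems on a cone. Bachir and Lyu [11] allow Dini derivatives of finitely many scalar Lipschitz functions, but use the implicit function theorem and require $\ker DH(x)$ to be complemented. Elementary penalty proofs such as [12] are finite-dimensional.

Finally, the nonlinear step cannot be avoided altogether, because Theorem 1 contains Lyusternik's theorem. Let $H$ be strongly F-differentiable at $x$, with $A=DH(x)$ onto and $H(x)=e$. Suppose that $Ah=\theta$ but $h\notin M(x,H^{-1}(e))$; in particular $h\neq\theta$. For $Q=\{x\}\cup\{z;\ H(z)\ne e\}$, a small open ball about $h$ generates an open convex cone $K\subseteq N(x,Q)$. Take $C=S=[0,\infty)$, $G\equiv1$, and $F\in X^*$ with $F(h)=1$. Then $x$ is the only feasible point, so it is optimal. Condition (III) gives $\mu=0$, and (I) at $h$ gives $\lambda=\alpha(h)=0$. As $\alpha\ge0$ near $h$, we get $\alpha=\theta$. Then (I) gives $\nu=\theta$, contrary to (II).
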